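\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\dCE}{\operatorname{dCE}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ii}{\mathrm i}

\title{The Minimax Limit of Evaluating Full Calibration\\ in Open-Ended Question Answering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model is fully calibrated if, given the probabilities it assigns to the possible answers, the correct answer is distributed like one of its own samples. With $K$ fixed labels, checking this property takes a number of examples exponential in $K$. Open-ended question answering (QA) looks harder still, since the answer space is unbounded and the probabilities are hidden. Methods such as Sem-ECE examine only the most likely answer. We show that full calibration can be evaluated in this setting, because semantic classes have no identity across questions, and we determine how well. With $N$ questions and $n$ sampled answers to each, the minimax error in estimating the Euclidean distance to full calibration is
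\[
n^{-3/4}+(n\log N)^{-3/8}+(\log N)^{-3/2},
\]
up to universal constants. The same rate is optimal for testing calibration, where a test with finite-sample level attains it, and for recovering the whole population of answer distributions in Wasserstein distance. We assume no margin, no density and no bound on the number of answers. The upper bound rests on an extrapolation theorem, which estimates certain Fourier features of a sample of size about $n^{3/2}$ from samples of size $n$. The lower bound comes from counting integer partitions.
\end{abstract}

\section{Introduction}

Calibration asks whether the probabilities of a predictor can be taken at face value. For a large language model (LLM) answering open-ended questions, the relevant probabilities are those of the different meanings its answer can have. They can be probed by sampling several answers and clustering them. Wang et al.~\cite{wang} built Sem-ECE on this idea. They proved that two frequency estimators converge to the calibration error $\mathrm{ECE}^\star$ of the most likely semantic answer, with confidence bias of order $n^{-1/2}$ on low-margin questions.

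Many uses of a model depend on more than its top answer. Examples are returning a shortlist, sending the runner-up to a verifier, and abstaining when semantic entropy is high. Suppose a model always splits its probability as $(0.6,0.4)$, its first answer is right $60\%$ of the time, and its second is never right. Then $\mathrm{ECE}^\star=0$, yet a shortlist that the model regards as certain fails on $40\%$ of questions. \emph{Full} calibration excludes such failures. In classification, however, the cost of checking it grows exponentially with the number of labels~\cite{ghr}. This suggests that it cannot be checked at all when answers are unrestricted.

We show that it can. In open-ended QA each question has its own semantic classes, so the forecast that can be compared across questions is an \emph{unlabeled} list of probabilities. Such lists form a compact set in the Euclidean norm, the geometry of the Brier score. We define the \textbf{distance to full semantic calibration} on this set and find its minimax estimation and testing rate for all $n$ and $N$ (Theorem~\ref{thm:main}). Up to universal constants, accuracy $\epsilon$ is attainable if and only if
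\begin{equation}\label{eq:complexity}
n\gtrsim\epsilon^{-4/3}
\qquad\text{and}\qquad
\log N\gtrsim \epsilon^{-2/3}+\epsilon^{-8/3}/n .
\end{equation}

The size of the answer space does not appear in \eqref{eq:complexity}, although the number of questions is still superpolynomial in $1/\epsilon$. The result also shows that empirical semantic frequencies do not exhaust the information in the samples. Frequencies resolve an answer distribution at scale $n^{-1/2}$. Pooling questions resolves the population at scale $n^{-3/4}$, and no number of questions improves on that.

\section{Related Work}

Semantic clustering was introduced for uncertainty estimation in~\cite{kuhn}, and the calibration of the resulting distributions is studied in~\cite{nakkiran,wang}. We use the sampling model of~\cite{wang} with a stronger notion of calibration. Rates for threshold metrics of a scalar success probability, under a margin condition, appear in~\cite{threshold}. Full, or canonical, calibration is treated in~\cite{vaic}, and its exponential cost with fixed labels in~\cite{ghr}. Our distance adapts the lower distance to calibration of B{\l}asiok et al.~\cite{bghn}. Lemma~\ref{lem:dual} extends their equivalence with smooth calibration error to unbounded answer spaces. Our test is a black-box form of consistency resampling~\cite{brocker}.

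The closest statistical results concern populations of coins. For two labeled outcomes, Tian et al.~\cite{tian} and Vinayak et al.~\cite{vinayak} obtain the Wasserstein rate $n^{-1}+(n\log N)^{-1/2}$, for $n$ up to a small power of $N$. The multivariate bounds in~\cite{tian} depend on the dimension. With unboundedly many unlabeled outcomes, Kingman's theorem~\cite{kingman} identifies the population from samples of all sizes. Corollary~\ref{cor:bias} gives the sharp resolution at one size, in the version with a distinguished class.

Several of our tools have precedents. Square-root grids are used to learn a single sorted distribution~\cite{hjw,hs}, and our partition counts are elementary forms of those in~\cite{hr}. Analytic continuation is used for population recovery in~\cite{psw}, and the weighted Cauchy integral below is Carleman's device. Dyadic transport bounds~\cite{fg} and moment-matching lower bounds~\cite{lns} are standard.

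\section{Preliminaries}

\textbf{Semantic states.} We assume that each question has one correct semantic class and that the judge clusters answers without error. The \emph{state} of a question is a point of
\[
\Omega=\Big\{x=(x_0,x_1,\dots):\ x_k\ge0,\ \ x_1\ge x_2\ge\cdots,\ \ \sum_{k\ge0}x_k\le1\Big\}.
\]
Here $x_0$ is the model's probability of the correct class, possibly zero, and $x_1,x_2,\dots$ are its probabilities of the wrong classes. With the remaining probability $x_*=1-\sum_kx_k$, it gives a wrong answer that never recurs. Finite answer spaces are a special case. Under the $\ell_2$ norm $\|\cdot\|$, the set $\Omega$ is compact and has diameter at most $\sqrt2$. A \emph{population} is a probability measure $\mu$ on $\Omega$. We write $\mu f=\int f\,d\mu$, and $W$ for the Wasserstein-1 distance.

\textbf{Black-box observations.} The states of $N$ questions are drawn independently from $\mu$, and each question receives $n$ independent answers. Its \emph{record} consists of the number of correct answers and the multiset of sizes of the wrong clusters. The evaluator sees only the records.

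\textbf{Full calibration.} Let $x^{(k)}$ be the state obtained from $x$ by declaring class $k\ge0$ correct and sorting the others. Let $x^{(*)}$ be obtained by declaring a new class of probability zero correct. The Markov kernel
\[
\Gamma f(x)=\sum_{k\ge0}x_kf(x^{(k)})+x_*f(x^{(*)})
\]
replaces the reference answer by a sample from the model. It depends only on the sorted list of all the probabilities and preserves that list. Hence $\Gamma^2=\Gamma$.

\begin{definition}[Distance to full semantic calibration]
A population $\nu$ is \emph{calibrated} if $\nu\Gamma=\nu$. For any population $\mu$,
\[
\dCE(\mu)=\inf\{W(\mu,\nu):\nu\text{ is calibrated}\}.
\]
\end{definition}

Calibration thus means that, given the sorted list, the class of each rank is correct with its stated probability, ties being ordered at random. In particular $\mathrm{ECE}^\star=0$. The distance measures how far, on average, the probabilities must move to make this true. It also measures the largest error the model makes in predicting its own score.

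\begin{lemma}[Dual form]\label{lem:dual}
With the supremum taken over $1$-Lipschitz $f:\Omega\to\mathbb R$,
\[
\dCE(\mu)\le\sup_f\,(\mu f-\mu\Gamma f)\le4\dCE(\mu).
\]
\end{lemma}

\textbf{Conventions.} The letters $c,C$ denote positive universal constants that may change between occurrences. For $n\ge1$ and $N\ge3$, put
\[
T=\min\{n,\sqrt{n\log N},(\log N)^2\},\qquad
\epsilon^\star=n^{-3/4}+(n\log N)^{-3/8}+(\log N)^{-3/2}.
\]
Then $T^{-3/4}\le\epsilon^\star\le3T^{-3/4}$.

\section{An Extrapolation Framework for Evaluating Full Calibration}

\subsection{Features of a virtual sample}

Fix an integer $J\ge2$. Imagine drawing $\Poi(J^3)$ answers to a question. This sample is never collected and may be much larger than $n$. Let $X_0$ be its number of correct answers and $X_1\ge X_2\ge\cdots$ its wrong cluster sizes. Set
\[
s_k=\lfloor\sqrt{X_k}\rfloor,\qquad M_j=\#\{k\ge1:s_k\ge j\}\quad(j\ge1).
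\]
Let $\mathcal D$ consist of all blocks $I=\{a\ell,\dots,(a+1)\ell-1\}\subseteq\{1,\dots,J-1\}$ with $a\ge1$ an integer and $\ell\in\{1,2,4,\dots\}$. There are at most $2J$ of them. Define
\[
j_I=\min I,\qquad M_I=\frac1{|I|}\sum_{j\in I}M_j,\qquad u_I=(j_I/J)^2\,|I|^{5/6}.
\]
A random frequency $\omega$ has independent coordinates: $\alpha_0$ and $(\alpha_j)_{j\ge J}$ are uniform on $[-\pi,\pi]$, and $(t_I)_{I\in\mathcal D}$ are uniform on $[-1,1]$. The corresponding feature of a state is
\begin{equation}\label{eq:feature}
\chi_\omega(x)=\E_x\exp\Big\{\ii\Big(\alpha_0s_0+\sum_{j\ge J}\alpha_jM_j+\sum_{I\in\mathcal D}t_Iu_IM_I\Big)\Big\}.
\end{equation}
These features count the large clusters exactly. They count the small clusters only to precision about $1/u_I$.

\subsection{Minimum-distance estimator}

Theorem~\ref{thm:extrap} constructs a statistic $\hat\chi_\omega$ of one actual record whose mean is exponentially close to $\chi_\omega(x)$. Let $\bar\chi_\omega$ be its average over the $N$ records. Take $J=\lfloor c_*\sqrt T\rfloor$ for a small universal constant $c_*$. Choose a population $\hat\mu$ that minimizes
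\[
\nu\longmapsto\E_\omega|\nu\chi_\omega-\bar\chi_\omega|
\]
to within $1/N$, and report $\hat d=\dCE(\hat\mu)$. Separability of $L^1$ allows a measurable choice. When $T$ is below a universal constant, any fixed $\hat\mu$ may be used.

\subsection{Held-out reference test}

Draw $19$ further answers to each question. For $b=1,\dots,19$, recompute $\hat d$ from the original $n$ answers, with the $b$th held-out answer in the role of the reference. Reject calibration if the value obtained with the true references exceeds all $19$ recomputed values.

\section{Theoretical Analysis}

We first state the rate and its consequences, and then the two results behind the upper bound. Proofs are in Appendix~\ref{app:proofs}.

\subsection{The Minimax Rate}

\begin{theorem}[Minimax rate]\label{thm:main}
Let $n\ge1$ and $N\ge3$.
\begin{enumerate}
\item[(i)] For every population $\mu$,
\[
\E|\hat d-\dCE(\mu)|\le\E\,W(\hat\mu,\mu)\le C\epsilon^\star .
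\]
\item[(ii)] There are a calibrated population and a finite family of populations with $\dCE\ge c\epsilon^\star$ such that, for every test between them, the type I error and the worst type II error sum to at least $19/20$. All these populations have $\mathrm{ECE}^\star=0$, top-two margin at least $1/4$, and at most $C\min\{\sqrt n,\log N\}$ classes per question.
\end{enumerate}
Consequently, the minimax expected errors for estimating $\dCE(\mu)$, and for estimating $\mu$ in $W$, both lie between $c\epsilon^\star$ and $C\epsilon^\star$.
\end{theorem}

The lower bound persists when the top answer is easy to identify and perfectly calibrated. It also needs only $O(\sqrt n)$ classes, so the rate does not come from very large answer spaces.

\begin{corollary}[Optimal test with finite-sample level]\label{cor:test}
The held-out reference test rejects a calibrated population with probability at most $1/20$. It rejects every population with $\dCE(\mu)\ge C\epsilon^\star$ with probability at least $19/20$.
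\end{corollary}

\begin{corollary}[Identification and optimal bias]\label{cor:bias}
The supremum of $W(\mu,\nu)$ over populations with the same law of an $n$-answer record is of order $n^{-3/4}$. Moreover,
\[
c\,n^{-3/4}\le\sup_f\,\inf_g\,\sup_{x\in\Omega}|\E_xg-f(x)|\le C\,n^{-3/4},
\]
where $f$ ranges over $1$-Lipschitz functions on $\Omega$ and $g$ over functions of one $n$-answer record.
\end{corollary}

The last display is a Jackson-type approximation theorem in infinitely many variables. Its upper bound applies to every Lipschitz score, including the oracle confidence $\max(x_0,x_1)$ of~\cite{wang}.

\textbf{Regime structure.} Each term of $\epsilon^\star$ dominates in one range.
\begin{itemize}
\item \emph{Few questions} ($\log N\le n^{1/3}$). The rate is $(\log N)^{-3/2}$. The lower bound holds even if the states are revealed, so access to exact probabilities does not help.
\item \emph{Intermediate} ($n^{1/3}\le\log N\le n$). The rate is $(n\log N)^{-3/8}$. Inside this range it beats the law of the empirical frequencies, which stays at distance of order $n^{-1/2}$ from $\mu$ even when every state is $(\frac12,\frac12,0,\dots)$.
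\item \emph{Few answers} ($\log N\ge n$). The rate is $n^{-3/4}$. A population this far from calibration can have exactly the same record law as a calibrated one.
\end{itemize}

\subsection{Stability and Extrapolation}

Write $D(\mu,\nu)=\E_\omega|\mu\chi_\omega-\nu\chi_\omega|$.

\begin{theorem}[The features determine the population]\label{thm:stable}
There is a universal $C_0$ such that, for all $J\ge2$ and all $\mu,\nu$,
\[
W(\mu,\nu)\le C_0J^{-3/2}+e^{C_0J}D(\mu,\nu).
\]
\end{theorem}

\begin{theorem}[Extrapolation]\label{thm:extrap}
For each $A\ge1$ there is a constant $C_A$ with the following property. If $J\ge C_A$ and $n\ge C_AJ^2$, then for every $\omega$ there is a function $\hat\chi_\omega$ of one $n$-answer record with
\[
\sup_{x\in\Omega}|\E_x\hat\chi_\omega-\chi_\omega(x)|\le e^{-AJ},
\qquad
|\hat\chi_\omega|\le\exp\{C_A(J+J^4/n)\}.
\]
\end{theorem}

Thus features of $J^3$ answers can be estimated from order $J^2$ answers. The weights $u_I$ are large enough for the first theorem and small enough for the second.

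\section{Conclusion}

Full calibration in open-ended QA can be estimated and tested from black-box samples, uniformly over all answer spaces, and we have determined the optimal rate up to constants. The result is statistical. We have not optimized the constants, given an efficient implementation, or run experiments. Theorem~\ref{thm:main} also shows that an audit using polynomially many questions in $1/\epsilon$ must restrict either the population or the scores being checked. Allowing judge errors and several distinct correct answers remains open.

\appendix

\section{Proofs}\label{app:proofs}

We use throughout that sorting nonnegative sequences into decreasing order does not increase their $\ell_2$ distance.

\subsection{Proof of Lemma~\ref{lem:dual}}

The supremum equals $W(\mu,\mu\Gamma)$, and $\mu\Gamma$ is calibrated. This gives the first inequality. For the second, let $f$ be $1$-Lipschitz and write
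\begin{align*}
\Gamma f(x)-\Gamma f(y)={}&\sum_kx_k\big[f(x^{(k)})-f(y^{(k)})\big]+x_*\big[f(x^{(*)})-f(y^{(*)})\big]\\
&+\sum_k(x_k-y_k)\big[f(y^{(k)})-f(y^{(*)})\big].
\end{align*}
The first line is at most $\|x-y\|$ in absolute value. Since $\|y^{(k)}-y^{(*)}\|\le\sqrt2\,y_k$, Cauchy--Schwarz bounds the second by $\sqrt2\|x-y\|$. Hence $f-\Gamma f$ is $4$-Lipschitz. Its mean vanishes under every calibrated $\nu$, so $\mu(f-\Gamma f)\le4W(\mu,\nu)$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

\paragraph{The virtual sample approximates the state.}
Put $\tilde x=(s_k^2/J^3)_{k\ge0}$. Before sorting, the class counts are independent $\Poi(J^3x_k)$ variables, and there are $\Poi(J^3x_*)$ extra singletons. Thus $\E\|X/J^3-x\|^2\le J^{-3}$. Also $0\le X_k-s_k^2\le2\sqrt{X_k}$. Together these give
\begin{equation}\label{eq:virtual}
\E\|\tilde x-x\|\le3J^{-3/2}.
\end{equation}

\paragraph{Block averages control the distance.}
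Suppose that two outcomes $s,s'$ have $s_0=s_0'$ and $M_j=M_j'$ for all $j\ge J$. We claim that
\begin{equation}\label{eq:blocks}
\sum_k(s_k^2-s_k'^2)^2\le C\sum_{I\in\mathcal D}j_I^2|I|^2\,|M_I-M_I'|^{4/3}.
\end{equation}
For $k\ge1$, we have $s_k\ge j$ exactly when $M_j\ge k$. So $s_k>s_k'$ implies $s_k<J$. Let $L=s_k-s_k'$. The largest $\lceil L/2\rceil$ integers in $(s_k',s_k]$ contain a block $I\in\mathcal D$ with $|I|\ge L/8$ and $j_I\ge s_k/2$. Assign $k$ to this block. Then
\[
s_k^2-s_k'^2\le2s_kL\le32j_I|I|.
\]
Every $k$ assigned to $I$ satisfies $M_j'<k\le M_j$ for all $j\in I$. If there are $r\ge1$ such indices, then $r\le M_I-M_I'$, and hence $r\le r^{4/3}\le|M_I-M_I'|^{4/3}$. The indices with $s_k<s_k'$ are handled symmetrically. This proves \eqref{eq:blocks}.

The weights satisfy
\begin{equation}\label{eq:weights}
\sum_Ij_I^2|I|^2u_I^{-4/3}
\le J^{8/3}\sum_{\ell}\ell^{8/9}\sum_{1\le a\le J/\ell}(a\ell)^{-2/3}
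\le3J^3\sum_\ell\ell^{-1/9}\le CJ^3,
\end{equation}
where $\ell$ runs over powers of two.

\paragraph{A noisy summary.}
Let $(\xi_I)_{I\in\mathcal D}$ be independent of the sample and of each other, with density proportional to $(\sin(t/6)/t)^6$. This law has a finite fourth moment, and its characteristic function vanishes outside $[-1,1]$. Define
\[
V=\big(s_0,\ (M_j)_{j\ge J},\ (u_IM_I+\xi_I)_{I\in\mathcal D}\big).
\]
The first two components take values in a countable set. Let $p_\mu,p_\nu$ be the densities of $V$ with respect to counting measure times Lebesgue measure. Fourier inversion gives
\begin{equation}\label{eq:density}
\|p_\mu-p_\nu\|_\infty\le\pi^{-|\mathcal D|}D(\mu,\nu)\le D(\mu,\nu).
\end{equation}

Let $\mathcal G$ be the set of values of $V$ that can arise when $\sum_{k\ge0}s_k^2\le2J^3$ and $\|\xi\|_1\le C'J$, where $C'=2\E|\xi_I|+1$. By Chebyshev's inequality, the first condition fails with probability at most $J^{-3}$. By the fourth-moment bound for independent sums, the second fails with probability at most $CJ^{-2}$.

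For any $\tau>0$, the number of nonincreasing sequences $(s_k)_{k\ge1}$ of nonnegative integers with $\sum s_k^2\le2J^3$ is at most
\[
e^{2\tau J^3}\prod_{j\ge1}(1-e^{-\tau j^2})^{-1}
\le\exp\Big\{2\tau J^3-\tau^{-1/2}\int_0^\infty\log(1-e^{-y^2})\,dy\Big\}.
\]
At $\tau=J^{-2}$ this is $e^{CJ}$. There are at most $CJ^{3/2}$ choices of $s_0$. The $\ell_1$ ball of radius $C'J$ has volume $(2C'J)^{|\mathcal D|}/|\mathcal D|!\le e^{2C'J}$. So $\mathcal G$ has measure at most $e^{CJ}$. By \eqref{eq:density}, the two laws of $V$ are within $e^{CJ}D(\mu,\nu)+CJ^{-2}$ in total variation.

\paragraph{Coupling.}
Couple the two copies $V,V'$ maximally. Extend the coupling to $(x,s,\xi)$ and $(x',s',\xi')$ through their conditional laws, so that $x\sim\mu$ and $x'\sim\nu$. On $\{V=V'\}$, inequality \eqref{eq:blocks} applies and $|M_I-M_I'|=|\xi_I-\xi_I'|/u_I$. Under any coupling, $\E|\xi_I-\xi_I'|^{4/3}\le C$. By \eqref{eq:weights},
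\[
\E\big[\|\tilde x-\tilde x'\|^2\mathbf 1\{V=V'\}\big]\le CJ^{-3}.
\]
With \eqref{eq:virtual}, we obtain $\E\|x-x'\|\le CJ^{-3/2}+\sqrt2\,\Pr(V\ne V')$. \qed

\subsection{Proof of Theorem~\ref{thm:extrap}}

We embed each feature in an analytic family. The family contains the feature at $z=0$, and on a vertical line to the right its members have unbiased estimators from a small Poisson sample. The following lemma does this for one coordinate. Put $c_0=2^{-10}$.

\begin{lemma}[Analytic deformation]\label{lem:deform}
Let $R$ be an even entire function with $|R'(v)|\le\Lambda e^{4(\operatorname{Im}v)^2}$, and let $0<\lambda\le1$. There are functions $R_z$ on $\mathbb R$, continuous in $z$ for $\operatorname{Re}z\ge-c_0$ and analytic in the interior, such that:
\begin{enumerate}
\item[(a)] $|R_z(v)-R(v)|\le C\Lambda|z|^{1/2}$ for all real $v$;
\item[(b)] if $\operatorname{Re}z=\lambda^{-2}$, there is a sequence $r_z$ such that, for all real $v$ and all integers $a\ge0$,
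\[
\E\,r_z\big(\Poi(\lambda^2v^2)\big)=R_z(v),\qquad|r_z(a)-R(\sqrt a/\lambda)|\le C\Lambda/\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an even Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Write $\kappa_b(t)=b\kappa(bt)$ and $\lambda_l=2^l\lambda$. Set
\[
Q_0=R*\kappa_{\lambda_0},\qquad Q_l=R*(\kappa_{\lambda_l}-\kappa_{\lambda_{l-1}})\quad(l\ge1).
\]
Since $R$ is Lipschitz on $\mathbb R$, we have $R=\sum_lQ_l$ there. A bounded function $g$ with Fourier support in $[-b,b]$ extends to an entire function with $|g(v)|\le\|g\|_\infty e^{b|\operatorname{Im}v|}$~\cite[Chapter~6]{boas}. Hence each $Q_l$ is even and entire, and
\begin{equation}\label{eq:type}
|Q_l'(v)|\le C\Lambda e^{\lambda_l|\operatorname{Im}v|}.
\end{equation}

Next we show that
\begin{equation}\label{eq:decay}
\sup_{v\in\mathbb R}|Q_l(v)|\le C\Lambda\lambda_l^{-1}e^{-c_0\lambda_l^2}\qquad(l\ge1).
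\end{equation}
Let $k$ be the Schwartz function with $k'=\kappa-\kappa_{1/2}$. Its Fourier support lies in $\{\frac14\le|\xi|\le1\}$. Integration by parts gives
\[
Q_l(v)=\lambda_l^{-1}\int R'(v-t/\lambda_l)\,k(t)\,dt .
\]
Split $k=k_++k_-$ into positive and negative frequencies. For $y\ge0$, the function $k_\pm(\cdot\pm\ii y)$ has Fourier transform $\hat k_\pm(\xi)e^{-y|\xi|}$. Bounding this transform and its second derivative shows that
\[
\|k_\pm(\cdot\pm\ii y)\|_1\le C(1+y)^2e^{-y/4}\le Ce^{-y/8}.
\]
Move the two integrals to the lines $\operatorname{Im}t=\pm y$. This gives $|Q_l(v)|\le C\Lambda\lambda_l^{-1}\exp(4y^2/\lambda_l^2-y/8)$, and $y=\lambda_l^2/64$ yields \eqref{eq:decay}.

Define
\[
R_z=Q_0+\sum_{l\ge1}e^{-z\lambda_l^2}Q_l .
\]
By \eqref{eq:decay}, the series converges uniformly for real $v$ and $\operatorname{Re}z\ge-c_0$. In this half-plane, $|e^{-z\lambda_l^2}-1|\le e^{c_0\lambda_l^2}\min(2,|z|\lambda_l^2)$. Summing two geometric series gives $\sum_l\lambda_l^{-1}\min(2,|z|\lambda_l^2)\le C|z|^{1/2}$. This proves (a).

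For (b), let $\operatorname{Re}z=\lambda^{-2}$ and $S(w)=R_z(w/\lambda)$. By \eqref{eq:type}, $S$ is even and entire. With $y=\operatorname{Im}w$, the inequality $2^l|y|\le4^{l-1}+y^2$ gives
\[
|S'(w)|\le\frac{C\Lambda}\lambda\Big(e^{|y|}+\sum_{l\ge1}e^{-4^l+2^l|y|}\Big)\le\frac{C\Lambda}\lambda e^{y^2}.
\]
Define $r_z$ by the expansion $e^\zeta S(\sqrt\zeta)=\sum_ar_z(a)\zeta^a/a!$. This gives the required Poisson expectation, and $r_z(0)=S(0)$. For $a\ge1$, Cauchy's formula on $|\zeta|=a$ gives
\[
r_z(a)-S(\sqrt a)=\frac{a!}{2\pi a^a}\int_{-\pi}^{\pi}e^{ae^{\ii t}-\ii at}\big[S(\sqrt a\,e^{\ii t/2})-S(\sqrt a)\big]dt .
\]
The exponential has modulus $e^{a-2a\sin^2(t/2)}$. Integrating $S'$ along the arc bounds the bracket by $C\Lambda\lambda^{-1}\sqrt a\,|t|\,e^{a\sin^2(t/2)}$. By Stirling's formula,
\[
|r_z(a)-S(\sqrt a)|\le\frac{C\Lambda}\lambda\,a\int_{-\pi}^\pi|t|e^{-at^2/\pi^2}dt\le\frac{C\Lambda}\lambda .
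\]
Finally, \eqref{eq:decay} gives $|S(\sqrt a)-R(\sqrt a/\lambda)|\le2\sum_{l\ge1}\sup_{\mathbb R}|Q_l|\le C\Lambda/\lambda$.
\end{proof}

\paragraph{Reductions.}
By discarding answers at random and averaging, we may assume $n\le J^3$. We will construct a bounded statistic that does not depend on $x$. It suffices to bound its bias for finitely supported $x$ with $x_*=0$. Indeed, given any $x$, keep its first $K$ classes and divide the remaining mass equally among $K$ new ones. As $K\to\infty$, the record law at each sample size converges to that of $x$, so both expectations in the theorem converge.

\paragraph{Product form.}
For $1\le j<J$, put $\alpha_j=\sum_{I\ni j}t_Iu_I/|I|$. Since $\sum_{l\ge0}2^{-l/6}<10$, and $|\alpha_j|\le\pi$ for $j\ge J$,
\begin{equation}\label{eq:alpha}
|\alpha_j|\le10(j/J)^2\qquad\text{for all }j\ge1.
\end{equation}
Let $\gamma(a)=\exp(\ii\sum_{1\le j\le\sqrt a}\alpha_j)$ and $\gamma_0(a)=\exp(\ii\alpha_0\lfloor\sqrt a\rfloor)$. Define the even entire functions
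\[
H(v)=e^{-v^2}\sum_{a\ge0}\frac{v^{2a}}{a!}\gamma(a),\qquad G(v)=e^{-v^2}\sum_{a\ge0}\frac{v^{2a}}{a!}\gamma_0(a).
\]
With $v_k=\sqrt{J^3x_k}$, independence of the Poisson counts turns \eqref{eq:feature} into
\[
\chi_\omega(x)=G(v_0)\prod_{k\ge1}H(v_k),\qquad\sum_{k\ge0}v_k^2=J^3 .
\]

Write $y=\operatorname{Im}v$. Since $|v|^2-\operatorname{Re}v^2=2y^2$, both $|G|$ and $|H|$ are at most $e^{2y^2}$. Cauchy's estimate on a unit circle gives $|G'(v)|\le e^4e^{4y^2}$.

The difference $\gamma(a+1)-\gamma(a)$ vanishes unless $a+1=j^2$, and then its modulus is at most $|\alpha_j|$. Stirling's formula and $\log t\ge1-1/t$ give
\[
\Pr(\Poi(r^2)=a)\le(a+1)^{-1/2}e^{-(\sqrt a-r)^2}\qquad(r\ge0).
\]
Differentiating $H$ and using \eqref{eq:alpha}, we get
\[
|H'(v)|\le\frac{20|v|e^{2y^2}}{J^2}\sum_{j\ge1}j\,e^{-(\sqrt{j^2-1}-|v|)^2}\le\frac{C|v|(1+|v|)e^{2y^2}}{J^2}.
\]
As $H(0)=1$, it follows that $|H(v)-1|\le CJ^{-2}|v|^2(1+|v|)e^{2y^2}$. The function $R(v)=(H(v)-1)/v^2$ is even and entire. The last two bounds give $|R'(v)|\le CJ^{-2}e^{2y^2}$ for $|v|\ge1$. The maximum principle extends this to $|v|\le1$.

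\paragraph{Deforming the product.}
Put $m=n/10$ and $\lambda^2=m/J^3$. Apply Lemma~\ref{lem:deform} to $R$ with $\Lambda=CJ^{-2}$, obtaining $R_z$ and $r_z$. Apply it to $G$ with $\Lambda=e^4$, obtaining $G_z$ and $g_z$. Set
\[
F_z=G_z(v_0)\prod_{k\ge1}\big(1+v_k^2R_z(v_k)\big).
\]
Then $F_0=\chi_\omega(x)$. On the real line, $|G|\le1$ and $|1+v^2R(v)|\le1$. Part (a) therefore gives a universal $C_1\ge1$ with
\begin{equation}\label{eq:growth}
|F_z|\le\exp(C_1J|z|^{1/2})\qquad(\operatorname{Re}z\ge-c_0).
\end{equation}

Now consider the first $\tilde n\sim\Poi(m)$ answers of an infinite sample. Their class counts $Z_k$ are independent $\Poi(\lambda^2v_k^2)$ variables. For $\operatorname{Re}z=\lambda^{-2}$, define
\[
\hat F_z=g_z(Z_0)\prod_{k\ge1:\,Z_k\ge1}\big(1+\lambda^{-2}Z_k\,r_z(Z_k-1)\big).
\]
This depends only on the record of those answers. For $Z\sim\Poi(\zeta)$ we have $\E[Zr(Z-1)]=\zeta\,\E r(Z)$. Hence $\E\hat F_z=F_z$.

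By part (b) and the Lipschitz bound on $R$, we have $|r_z(a-1)-R(\sqrt a/\lambda)|\le CJ^{-2}/\lambda$. The factor with $Z_k=a$ thus differs from $H(\sqrt a/\lambda)$ by at most $Ca\lambda^{-3}J^{-2}$. Since $|H|\le1$ on $\mathbb R$ and $\lambda^{-3}\le\lambda^{-4}$,
\begin{equation}\label{eq:size}
|\hat F_z|\le C\lambda^{-1}e^{\beta\tilde n},\qquad\beta=CJ^4/n^2 .
\end{equation}
For large $C_A$, we have $\beta\le\log2$.

\paragraph{Returning to $z=0$.}
For a constant $B>0$, let
\[
w(z)=\exp\big\{BJz-2C_1J(\sqrt{z+1}-1)\big\},
\]
so that $w(0)=1$. If $\operatorname{Re}z\ge-c_0$, then $\operatorname{Re}\sqrt{z+1}\ge(|z|/2)^{1/2}$. Therefore
\begin{equation}\label{eq:weight}
|w(z)|\le\exp\big\{BJ\operatorname{Re}z+2C_1J-\sqrt2\,C_1J|z|^{1/2}\big\}.
\end{equation}
By \eqref{eq:growth}, $w(z)F_z$ decays at both ends of the strip $-c_0\le\operatorname{Re}z\le\lambda^{-2}$. With both lines oriented upward, Cauchy's formula gives
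\[
\chi_\omega(x)=\frac1{2\pi\ii}\int_{\operatorname{Re}z=\lambda^{-2}}w(z)F_z\frac{dz}z-\frac1{2\pi\ii}\int_{\operatorname{Re}z=-c_0}w(z)F_z\frac{dz}z .
\]
The second term has modulus at most $Ce^{(2C_1-c_0B)J}$. Choose $B=B(A)$ to make this at most $\frac12e^{-AJ}$. By Fubini's theorem, the first term is the expectation of
\[
U=\frac1{2\pi\ii}\int_{\operatorname{Re}z=\lambda^{-2}}w(z)\hat F_z\frac{dz}z .
\]
We have $J\lambda^{-2}=10J^4/n$, $J\le J^4/n$ and $\lambda^{-2}\le10J$. So \eqref{eq:size} and \eqref{eq:weight} give $|U|\le\exp(B'J^4/n+\beta\tilde n)$, where $B'$ depends only on $A$.

\paragraph{Fixed sample size.}
Let $\hat\chi_\omega$ be the conditional expectation of $U\mathbf 1\{\tilde n\le n\}$ given the record of the first $n$ answers. It is an average over random subsamples and does not depend on $x$. It satisfies $|\hat\chi_\omega|\le\exp\{(B'+C)J^4/n\}$. The truncation changes the expectation by at most
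\[
e^{B'J^4/n}\,\E\big[2^{\tilde n}\mathbf 1\{\tilde n>n\}\big]\le e^{B'J^4/n}\,2^{-n}e^{3m}\le e^{B'J^4/n-n/3}.
\]
For $n\ge C_AJ^2$ with $C_A$ large, this is at most $\frac12e^{-AJ}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Take $A=C_0+1$ and $c_*\le\min\{1,C_A^{-1/2}\}$. If $J<\max\{2,C_A\}$, then $T$ is bounded by a universal constant and the claim follows from $W\le\sqrt2$. Otherwise Theorem~\ref{thm:extrap} applies. By the choice of $\hat\mu$ and the variance bound for an average,
\[
\E D(\hat\mu,\mu)\le2\,\E\,\E_\omega|\bar\chi_\omega-\mu\chi_\omega|+\frac1N
\le2e^{-AJ}+\frac{3e^{C_A(J+J^4/n)}}{\sqrt N}.
\]
The definition of $T$ gives $J\le c_*\log N$ and $J^4/n\le c_*^4\log N$. For small $c_*$, Theorem~\ref{thm:stable} therefore yields
\[
\E\,W(\hat\mu,\mu)\le C_0J^{-3/2}+2e^{-J}+3N^{-1/4}\le C\epsilon^\star .
\]
The bound on $\hat d$ follows because $\dCE$ is $1$-Lipschitz in $W$. \qed

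\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We use one counting bound. For every $\tau>0$, the number of $b$-tuples of integer partitions with total size at most $d$ is at most
\[
e^{\tau d}\prod_{j\ge1}(1-e^{-\tau j})^{-b}\le\exp\{\tau d+b\pi^2/(6\tau)\}.
\]
Optimizing over $\tau$ bounds this number by $e^{3\sqrt{bd}}$.

\paragraph{A family of forecasts.}
In this proof, $J$ is an even integer in $[1000\sqrt T,2000\sqrt T]$. Choose a maximal set $\mathcal C\subset\{0,1\}^J$ of words of weight $J/2$ with pairwise Hamming distances at least $J/4$. There are at least $2^J/(J+1)$ words of that weight. By Hoeffding's inequality, a ball of radius $J/4$ contains at most $2^Je^{-J/8}$ words. Thus
\[
|\mathcal C|\ge e^{J/8}/(J+1)\ge e^{100\sqrt T}.
\]
Let $Q=6J^2+3J$. For $\sigma\in\mathcal C$, define a probability vector $\pi^\sigma$ with a \emph{head} class of mass $1/2$ and further masses
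\[
\pi_k^\sigma=(2J+2k+\sigma_k)/Q,\qquad k=1,\dots,J.
\]
These masses increase with $k$ and are at most $1/J$. Distinct words therefore give sorted vectors at distance at least $\delta=\sqrt J/(2Q)\ge cT^{-3/4}$.

Let $\eta_0$ be uniform on $\mathcal C$. For a distribution $\eta$ on $\mathcal C$, define $\mu_\eta$ as follows. With probability $1/2$, draw $\sigma\sim\eta$ and make the head correct. Otherwise draw $\sigma\sim\eta_0$ and make class $k$ correct with probability $2\pi_k^\sigma$. Then $\mu_{\eta_0}$ is calibrated. Every $\mu_\eta$ has top confidence and top accuracy $1/2$, margin at least $1/4$, and $J+1$ classes.

Call $\eta$ \emph{sparse} if its support $S$ has at most $|\mathcal C|/2$ words. For sparse $\eta$, let $\Omega_S$ be the set of states with $\sigma\in S$ and correct head, and put $f(x)=(\delta-\operatorname{dist}(x,\Omega_S))_+$. This function equals $\delta$ on $\Omega_S$ and vanishes on all other states of the construction. Hence
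\[
\mu_\eta f=\frac\delta2,\qquad\mu_\eta\Gamma f=\frac\delta2\cdot\frac{1+\eta_0(S)}2\le\frac{3\delta}8 .
\]
Lemma~\ref{lem:dual} gives $\dCE(\mu_\eta)\ge\delta/32$.

It remains to find a sparse $\eta$, possibly random with finitely many values, for which the averaged law of the data is within $1/20$ in total variation of the law under $\eta_0$. Only questions with a correct head need to be compared.

\paragraph{Case $T=n$.}
A record is determined by the partition formed by its wrong answers, so there are at most $e^{3\sqrt n}$ records. By Carath\'eodory's theorem, some $\eta$ supported on at most $e^{3\sqrt n}+1$ words gives the same record law as $\eta_0$. This $\eta$ is sparse, and the data have identical laws for every $N$.

\paragraph{Case $T=(\log N)^2$.}
Let $\eta$ be the empirical distribution of a list of $10N^2$ independent draws from $\eta_0$. It is sparse because $|\mathcal C|\ge N^{100}$. Averaged over the list, $N$ draws from $\eta$ are independent draws from $\eta_0$ unless some position in the list is chosen twice. That event has probability at most $1/20$. This argument applies even when the states are observed.

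\paragraph{Case $T=\sqrt{n\log N}$.}
Put $L=\log N$, so that $L\le n\le L^3$. Let $b=\lceil\sqrt{n/L}\,\rceil$ and $d=\lceil12L\rceil$. Then $b\le2\sqrt T$ and $bd\le26T$. In particular, we may choose $J$ to be a multiple of $2b$.

Divide $\{1,\dots,J\}$ into $b$ consecutive blocks of equal size. Fix one word, and obtain $\bar\pi$ from its vector by averaging the masses within each block. Let $\pi$ be any $\pi^\sigma$ permuted within blocks. Then $|\pi_k-\bar\pi_k|\le2J/(bQ)$ and $\bar\pi_k\ge2J/Q$. So $h=\pi/\bar\pi-1$ satisfies
\[
\E_{\bar\pi}h=0,\qquad\E_{\bar\pi}h^2\le\frac{2J^2}{b^2Q}\le\frac Ln .
\]
For a labeled sample $(a_1,\dots,a_n)$, the likelihood ratio of $\pi$ to $\bar\pi$ is
\[
\prod_{i=1}^n(1+h(a_i))=\sum_{E\subseteq\{1,\dots,n\}}\ \prod_{i\in E}h(a_i).
\]
The summands are orthogonal under $\bar\pi^{\otimes n}$. The part with $|E|>d$ therefore has squared $L^2$ norm at most
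\[
\sum_{r>d}\frac{L^r}{r!}\le e^{eL-d}\le N^{-9}.
\]

Average the likelihood ratio over all permutations within blocks. This leaves the record law unchanged. For each labeled sample, the averaged part with $|E|\le d$ is a polynomial in $(\pi^\sigma_1,\dots,\pi^\sigma_J)$ of degree at most $d$ that is symmetric within each block. Such polynomials are spanned by products of monomial symmetric polynomials, indexed by $b$-tuples of partitions of total size at most $d$. Their dimension is at most $e^{3\sqrt{bd}}\le e^{16\sqrt T}$.

By Carath\'eodory's theorem, some $\eta$ supported on at most $e^{16\sqrt T}+1$ words gives all these polynomials the same means as $\eta_0$. This $\eta$ is sparse. The parts with $|E|\le d$ cancel, so the two laws of one record are within $N^{-9/2}$ in total variation. For $N$ records the distance is at most $N^{-7/2}\le1/20$. This proves (ii).

Finally, suppose that an estimator of $\dCE$ has worst-case expected error $r$. Thresholding it at $\delta/64$ gives a test whose two errors sum to at most $128r/\delta$. Hence $r\ge c\epsilon^\star$. An estimator of $\mu$ yields an estimator of $\dCE$ with no larger error, so the same bound holds in $W$. \qed

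\subsection{Proofs of Corollaries~\ref{cor:test} and~\ref{cor:bias}}

\paragraph{The test.}
If $\mu=\mu\Gamma$, a question can be generated by drawing its sorted probabilities and then drawing the reference as one more model answer. The $20$ values of $\hat d$ are then exchangeable. So the first is the strict maximum with probability at most $1/20$.

For general $\mu$, each recomputed data set has the law generated by $\mu\Gamma$, and $\dCE(\mu\Gamma)=0$. The test rejects whenever all $20$ estimates err by less than $\dCE(\mu)/2$. By Theorem~\ref{thm:main}(i), Markov's inequality and a union bound, this fails with probability at most $40C\epsilon^\star/\dCE(\mu)$. \qed

\paragraph{Identification and bias.}
If $\mu$ and $\nu$ have the same record law, then $\hat\mu$ has the same law under both. Theorem~\ref{thm:main}(i) gives $W(\mu,\nu)\le2C\epsilon^\star$ for every $N$. Letting $N\to\infty$ gives the upper bound. The pair from the case $T=n$ gives the lower bound.

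By inclusion--exclusion, each record probability is a polynomial in $x_0$ and the power sums $\sum_{k\ge1}x_k^r$ with $r\ge2$. These are continuous on $\Omega$. The functions $x\mapsto\E_xg$ thus form a finite-dimensional subspace of $C(\Omega)$ that contains the constants. The Hahn--Banach theorem and the Jordan decomposition give
\[
\inf_g\sup_x|\E_xg-f(x)|=\tfrac12\sup\{\mu f-\nu f:\ \mu,\nu\text{ have the same record law}\}.
\]
Taking the supremum over $1$-Lipschitz $f$ completes the proof. \qed

\end{document}
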